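\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=6in,textheight=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Population Recovery Without a Computational Gap:\\
The Optimal Noise Exponent in Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population recovery asks for an unknown distribution on $k$ binary strings of
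length $n$, given samples whose bits have passed through a noisy channel.  For
bit flips with correlation $\mu$, the known polynomial-time algorithm takes
$(k/\eps)^{\widetilde O(\mu^{-4})}\operatorname{poly}(n)$ steps.  We determine
the exact noise exponent of the running time for every binary-input channel.
Let $\eta$ be the Le Cam divergence of the channel and let
$\ell=\lfloor\log_2k\rfloor+1$.  Our algorithm reaches $\ell_1$ error $\eps$
from $N=k^{O(1)}\eta^{-\ell}\eps^{-2}\log n$ samples in $k^{O(1)}nN$
operations, whereas every estimator needs $\Omega(\eta^{-\ell})$ samples.  All
implied constants are absolute.  Low-rank Hankel matrices of low-degree moments
first confine the population to a list of $k^{O(1)}$ strings.  The weights are
then fitted by linear programming against factorized probes of a generating
polynomial.  A new inequality for functions with few positive values shows that
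the false candidates on the list do not raise the exponent.  The method
tolerates a non-sparse tail.  Its first stage also determines, asymptotically
within a factor of two, the noise exponent of listing the population with any
polynomial list length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Population recovery is a basic model of unsupervised learning from corrupted
records \cite{DRWY}.  A string is drawn from an unknown distribution $\pi$ on
$\{0,1\}^n$, its bits are independently flipped or erased, and the learner must
reconstruct $\pi$ from such observations.  For unrestricted $\pi$ and pointwise
error $\eps$, the problem is well understood.  Erasures with retention
probability $p$ cost $\eps^{-\Theta(1/p)}$ samples, and bit flips cost a number
exponential in $n^{1/3}$ \cite{BIMP,DOS,MS,PSW}.  The picture is less complete
when $\pi$ is supported on $k$ strings.  For a fixed flip probability
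$(1-\mu)/2$, Wigderson and Yehudayoff \cite{WY} obtained time
$\operatorname{poly}(k^{\log k},n,1/\eps)$, and Lovett and Zhang \cite{LZ}
replaced $k^{\log k}$ by $k^{\log\log k}$.  De, Saks, and Tang \cite{DST}
reached polynomial time, with the bound
$(k/\eps)^{\widetilde O(\mu^{-4})}\operatorname{poly}(n)$.

These results leave the dependence on the noise undetermined.  The natural
obstruction, a parity on about $\log_2k$ bits, forces only about
$\mu^{-2\log_2k}$ samples.  Even a matching bound on the sample size would not
determine the running time.  The known passage from samples to time loses a
polynomial \cite{DST,LZ}, and such a loss multiplies the exponent.  We therefore
ask the computational question directly: can a population be recovered, up to a
fixed power of $k$, in the time it takes to read the smallest sample that
determines it?

We show that it can.  Each binary-input channel has a strength $\eta$, equal to
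$\mu^2$ for flips and to $p$ for erasures.  With
$\ell=\lfloor\log_2k\rfloor+1$, our algorithm uses
\begin{equation*}
N=k^{O(1)}\eta^{-\ell}\eps^{-2}\log n\ \text{ samples}
\qquad\text{and}\qquad
k^{O(1)}nN\ \text{ operations},
\end{equation*}
and the integer $\ell$ cannot be lowered in either bound.

The algorithm first finds a list that contains every string of non-negligible
mass.  A list of polynomial length can be found from moments of degree only
$\ell/3$, which are cheap to estimate.  Two difficulties remain.  Unconstrained
regression on the list would have an exponent governed by the length of the
list and not by $k$.  In addition, light strings absent from the list bias the
regression, and inverting the noise amplifies that bias.  We overcome the first
difficulty by keeping the fitted weights nonnegative, so that the error has at
most $k$ positive entries.  We overcome the second with test polynomials whose
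coefficients are cubes of moments.  These tests have the optimal
signal-to-noise ratio, and their means stay small on the entire cube.

Several ingredients are known.  Growing a list of prefixes is standard
\cite{BIMP,DRWY}, and damping distant strings by a decoding region is due to
\cite{LZ}.  Reading a support from a low-rank moment matrix goes back to Prony,
and we use its Christoffel-function form \cite{LP}.  Probing a
coefficient-generating polynomial through a coordinatewise factorized kernel is
used by Deng and Yang \cite{DY} for sparse polynomial-chaos expansions.  Kahle
\cite{Kahle} proved the exact uniqueness statement that our one-sided inequality
makes quantitative.  Our tests are selected by the barycentric-spanner exchange
of \cite{AK}.  An analogous exponent appears in the high-noise sample complexity
of Mallows mixtures with a fixed number of items and components \cite{MW}.

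The paper makes three contributions.  The first is a dimension-free lower bound
on random marginals of a function, with an exponent that depends only on the
number of positive values.  The second is a pruning rule that trades list length
against the noise exponent, together with a nearly matching lower bound.  The
third is the recovery algorithm of Theorem~\ref{thm:main}.
Section~\ref{sec:exact} proves the deterministic inequalities,
Section~\ref{sec:finite} builds the algorithm, and Section~\ref{sec:optimal}
gives the lower bounds and the limits of the result.

\section{Sparse populations and moment inequalities}
\label{sec:exact}

After fixing the model, we bound the cancellation that can occur when
coordinates of a signed function are deleted at random.  We then convert that
bound into a statement about seminorms that can be computed quickly.  Sampling
error does not enter until Section~\ref{sec:finite}.

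\subsection{Population model and channel strength}

A binary-input channel is a pair of distinct probability measures $W_0,W_1$ on
a common output space.  Put $Q=(W_0+W_1)/2$ and write
\begin{equation*}
dW_b=\bigl(1+(2b-1)\psi\bigr)\,dQ,
\qquad
\eta=\int\psi^2\,dQ.
\end{equation*}
Then $|\psi|\le1$, $\int\psi\,dQ=0$, and $0<\eta\le1$.  The \emph{strength}
$\eta$ is the Le Cam divergence of $W_0$ and $W_1$.  A sample
$Y=(Y_1,\ldots,Y_n)$ is produced by drawing $X\sim\pi$ and then $Y_i\sim
W_{X_i}$ independently.  The channel is known.  We charge unit cost for a real
arithmetic operation or comparison, a fair coin, an evaluation of $\psi$, and a
draw from $W_0$ or $W_1$.

Throughout, $k\ge2$.  We write $\pi^\circ$ for the restriction of $\pi$ to its
$k$ heaviest strings and set $\tail_k(\pi)=\norm{\pi-\pi^\circ}_1$.  For
$A\subset[n]$, let $x_A=\prod_{i\in A}x_i$.  Since $\int\psi\,dW_b=(2b-1)\eta$
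and $\int\psi^2dW_b\le2\eta$, the statistic $\lambda=(1+\psi/\eta)/2$ satisfies
\begin{equation}
\int\lambda\,dW_b=b,
\qquad
\int\lambda^2\,dW_b\le b+\frac1{2\eta}\le\frac2\eta.
\label{eq:unbiased}
\end{equation}
Hence $\prod_{i\in A}\lambda(Y_i)$ has mean $\E X_A$ and second moment at most
$(2/\eta)^{|A|}$.

\subsection{Random marginals of functions with few positive values}

For $g:\{0,1\}^n\to\R$ and $R\subset[n]$, let $g_R$ be the function on
$\{0,1\}^R$ obtained by summing over the other coordinates.  All $\ell_1$ norms
are plain sums.  We use the following theorem of Haussler, Littlestone, and
Warmuth \cite{HLW}: a set $H\subset\{0,1\}^n$ of VC dimension at most $V$ spans
at most $V|H|$ edges of the cube.

\begin{theorem}[One-sided marginal inequality]
\label{thm:marginal}
There is an absolute constant $C_0$ with the following property.  Let
$\ell\ge0$ and $K\ge1$ be integers.  Suppose that $g$ is nonzero at no more than
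$K$ points and positive at fewer than $2^\ell$ points.  Let $R$ contain each
coordinate independently with probability $\delta\in(0,1]$.  Then
\begin{equation*}
\E\norm{g_R}_1^8\ge(2^\ell K)^{-C_0}\,\delta^\ell\,\norm{g}_1^8.
\end{equation*}
\end{theorem}

\begin{proof}
Fix $K$.  Set $c_0=1$ and, for $\ell\ge1$,
\begin{equation*}
D_\ell=\lceil\ell/48\rceil,
\qquad
\tau_\ell=
\begin{cases}
(16K^2)^{-1},&\ell<48,\\
4^{-\ell-1},&\ell\ge48,
\end{cases}
\qquad
c_\ell=\tau_\ell^8\,c_{\ell-D_\ell}.
\end{equation*}
The indices visited by this recursion sum to at most $48\ell$, and at most $47$
of them lie in $[1,47]$.  Thus
$1\ge c_\ell\ge2^{-816\ell}(16K^2)^{-376}$.  It therefore suffices to prove
\begin{equation*}
F_g(\delta):=\E\norm{g_R}_1^8\ge c_\ell\delta^\ell\norm{g}_1^8.
\end{equation*}
We use induction on $n$, for all $\ell$ at once.  If $n=0$ or $\ell=0$, there is
no cancellation and the claim holds.  Otherwise normalize $\norm g_1=1$.  Let
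$H=\{x:|g(x)|\ge\tau_\ell\}$, and let $V$ be its VC dimension, with $V=0$ if $H$
is empty.  Write $D=D_\ell$.

Suppose first that $V\ge D$.  Choose a set $J$ of $D$ coordinates shattered by
$H$.  One of the $2^D$ subcubes obtained by fixing $J$ contains fewer than
$2^{\ell-D}$ positive points.  This subcube meets $H$, so the restriction $g'$
of $g$ to it has $\norm{g'}_1\ge\tau_\ell$.  When $J\subset R$ we have
$\norm{g_R}_1\ge\norm{g'_{R\setminus J}}_1$.  Induction gives
\begin{equation*}
F_g(\delta)\ge\delta^D\,c_{\ell-D}\,\delta^{\ell-D}\,\tau_\ell^8
=c_\ell\delta^\ell.
\end{equation*}

Suppose now that $V<D$, so that $V<\ell/48$.  Let $g^{(i)}=g_{[n]\setminus\{i\}}$
and $d_i=1-\norm{g^{(i)}}_1$.  If $\mathcal E$ is the set of cube edges that
join a positive point to a negative point, then
\begin{equation*}
\sum_id_i=2\sum_{\{x,y\}\in\mathcal E}\min\{|g(x)|,|g(y)|\}.
\end{equation*}
We claim that this is at most $\ell/8$.  Apply the edge bound to
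$H\cap\{|g|\ge s\}$ and integrate over $s>0$.  This shows that the edges inside
$H$ contribute at most $2V$.  Each other edge contributes at most $2\tau_\ell$.
If $\ell<48$, then $V=0$ and $|\mathcal E|\le K^2$, so the total is at most
$1/8$.

If $\ell\ge48$, let $\deg y$ be the number of positive neighbors of a negative
point $y$.  The edges at points with $\deg y=1$ contribute at most
$2\norm g_1=2$.  Two distinct vertices of the cube have at most two common
neighbors, so
\begin{equation*}
\sum_{y:\,\deg y\ge2}\deg y\le\sum_y\deg y\,(\deg y-1)\le2\cdot4^\ell.
\end{equation*}
Those of these edges that are not inside $H$ contribute at most
$4^{\ell+1}\tau_\ell=1$.  The total is at most
$2V+3\le\ell/24+\ell/16\le\ell/8$, as claimed.

It follows that $\sum_i\norm{g^{(i)}}_1^8\ge\sum_i(1-8d_i)\ge n-\ell$.  Summing
out a coordinate increases neither the number of nonzero values nor the number
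of positive values, so the induction hypothesis applies to each $g^{(i)}$.
Differentiating in the retention probability of each coordinate gives
\begin{equation*}
\delta F_g'(\delta)
=\sum_i\bigl(F_g(\delta)-F_{g^{(i)}}(\delta)\bigr)
\le nF_g(\delta)-(n-\ell)c_\ell\delta^\ell.
\end{equation*}
Consequently $\delta^{-n}(F_g(\delta)-c_\ell\delta^\ell)$ is nonincreasing on
$(0,1]$.  Its value at $\delta=1$ is $1-c_\ell\ge0$, which completes the
induction.
\end{proof}

The negative points affect only the prefactor.  For this reason a long list of
candidates will be harmless.  From here on, $\ell=\lfloor\log_2k\rfloor+1$, so
that $k<2^\ell\le2k$.

\subsection{Localized generating polynomials}

Fix a list $S\subset\{0,1\}^n$ with $|S|\le K$, and set
\begin{equation*}
a=\eta/8,\qquad r=\eta/64.
\end{equation*}
For strings $x$ and $u$, write $x^u=\{i:x_i\ne u_i\}$.

\begin{definition}[Localized moments]
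Numbers $\omega_u(x)$, for $u,x\in S$, are \emph{localizing weights} if
\begin{equation*}
0\le\omega_u(x)\le(1-a)^{|x^u|},
\qquad
\sum_{u\in S}\omega_u(x)\ge\frac12.
\end{equation*}
Given $f\in\R^S$ and $u\in S$, put $g=f\omega_u$ and define
\begin{equation*}
M_A=\sum_{x:\,A\subset x^u}g(x),
\qquad
Z_u(f)=\sum_{A\subset[n]}r^{|A|}M_A^4.
\end{equation*}
\end{definition}

The $M_A$ are the coefficients of the generating polynomial
$\sum_xg(x)\prod_{i\in x^u}(1+t_i)$.  They are linear in $f$, so $Z_u^{1/4}$ is a
seminorm.  The sum over $A$ factorizes:
\begin{equation}
Z_u(f)=\sum_{x,x',x'',x'''\in S}g(x)g(x')g(x'')g(x''')\,
(1+r)^{|x^u\cap x'^u\cap x''^u\cap x'''^u|}.
\label{eq:factorized}
\end{equation}
If $\norm f_1\le1$, then, because $8r=a$,
\begin{equation}
|M_A|\le1,
\qquad
\sum_A(8r)^{|A|}|M_A|\le\sum_x|g(x)|(1+a)^{|x^u|}\le1.
\label{eq:damping}
\end{equation}

\begin{theorem}[Stability of localized moments]
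\label{thm:stability}
Let $\kappa=(2^\ell K)^{-C_0}(r/256)^\ell K^{-15}(2K)^{-8}$.  If $f\in\R^S$ has
at most $k$ positive entries, then
\begin{equation*}
\max_{u\in S}Z_u(f)\ge\kappa\norm f_1^4.
\end{equation*}
\end{theorem}

\begin{proof}
Normalize $\norm f_1=1$ and choose $u$ such that $g=f\omega_u$ has
$\norm g_1\ge1/(2K)$.  Fix $R\subset[n]$ and let $M_*=\max_{A\subset R}|M_A|$.
By inclusion--exclusion, each of the at most $K$ nonzero values of $g_R$ has
modulus at most $\sum_{A\subset R}|M_A|$.  For $A\subset R$ we also have
$|M_A|\le M_*^{1/2}\sum_{x:A\subset x^u}|g(x)|^{1/2}$.  Hence
\begin{equation*}
\norm{g_R}_1\le KM_*^{1/2}\sum_x|g(x)|^{1/2}\,2^{|x^u\cap R|},
\end{equation*}
and H\"older's inequality gives
\begin{equation*}
\norm{g_R}_1^8\le K^{15}\sum_{A\subset R}M_A^4\sum_xg(x)^4\,256^{|x^u\cap R|}.
\end{equation*}
Take $R$ random with $\delta=r/256$.  By independence,
\begin{equation*}
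\E\bigl[\one\{A\subset R\}\,256^{|x^u\cap R|}\bigr]\le r^{|A|}(1+r)^{|x^u|}.
\end{equation*}
With \eqref{eq:damping}, this yields $\E\norm{g_R}_1^8\le K^{15}Z_u(f)$.  The
function $g$ has fewer than $2^\ell$ positive values, so
Theorem~\ref{thm:marginal} finishes the proof.
\end{proof}

When $K=k^{O(1)}$, the constant is $\kappa=k^{-O(1)}\eta^\ell$.  This is where
the noise exponent of the algorithm is determined.

\section{Finite-sample recovery}
\label{sec:finite}

We now construct the algorithm in the order in which it runs.  Hankel pruning
produces the list.  A randomized post-processing of fresh samples then supplies
localizing weights and a fixed family of probes.  Cubic combinations of the
probes serve as tests, and a nonnegative fit to these tests gives the weights.
Expectations over the data are estimated by the median-of-means bound in
Lemma~\ref{lem:mom}.

\subsection{Hankel pruning and list recovery}

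Put $q=4k$.  For an integer $j\ge1$, let $m$ be the least integer with
$\binom mj\ge q$, and set $K_j=2^m+q$.  The next lemma is a version of a known
rank bound \cite{BHL,KS}.  Its proof uses the Kruskal--Katona theorem
\cite{Katona,Kruskal} in the following form: for $j\le i\le m$, any
$\binom mi$ distinct sets of size $i$ have at least $\binom mj$ distinct subsets
of size $j$.

\begin{lemma}[Low-degree minors]
\label{lem:minor}
Let $L\subset\{0,1\}^I$ with $|L|\ge K_j$.  In time polynomial in $|L|$ and
$|I|$, one can find $q$ strings in $L$ and $q$ subsets of $I$ of size at most
$j$ whose evaluation matrix $(x_A)_{A,x}$ is nonsingular.
\end{lemma}

\begin{proof}
Order the subsets of $I$ by size, breaking ties by $\sum_{i\in A}2^i$.  Call $A$
standard if $x_A$, as a function on $L$, is not in the span of the earlier
monomials.  There are exactly $|L|$ standard sets.  If $A$ is not standard and
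$i\notin A$, then multiplying its dependence by $x_i$ shows that $A\cup\{i\}$ is
not standard.  The standard sets are therefore closed under taking subsets.  They
can be found level by level, by testing one-element extensions with Gaussian
elimination.

Suppose that fewer than $q$ standard sets have size at most $j$.  By the
Kruskal--Katona theorem there are then at most $\binom mi$ standard sets of each
size $i>j$.  This gives $|L|<q+2^m$, a contradiction.  Hence $q$ monomials of
degree at most $j$ are independent on $L$, and we may select $q$ independent
columns.
\end{proof}

\begin{theorem}[List recovery]
\label{thm:list}
Let $t,\beta\in(0,1/2]$, and assume $\tail_k(\pi)\le t/(4q^4)$.  From
\begin{equation*}
N_1=O\bigl(jq^8(2/\eta)^{2j}t^{-2}\log(n/\beta)\bigr)
\end{equation*}
samples, and with $K_j^{O(1)}nN_1$ operations, one can compute a nonempty list of
fewer than $K_j$ strings.  With probability at least $1-\beta$, the list contains
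every $x$ with $\pi(x)\ge t$.
\end{theorem}

\begin{proof}
Let $\tau=t/(4q^3)$.  Apply Lemma~\ref{lem:mom} and \eqref{eq:unbiased} to each
$A$ with $|A|\le2j$, and take a union bound over these at most $(n+1)^{2j}$
sets.  With probability at least $1-\beta$, every estimate of $\E X_A$ has error
at most $\tau/q$.  Assume this event.  An estimate is evaluated only when it is
needed, at a cost of $O(jN_1)$ operations.

Start with the empty prefix.  For each coordinate in turn, extend every listed
prefix by $0$ and by $1$, and then delete prefixes until fewer than $K_j$ remain.
It suffices to show that, in any list of at least $K_j$ prefixes, we can identify
one of probability less than $t$.

Take the sets $A_1,\ldots,A_q$ and the $q$ prefixes from Lemma~\ref{lem:minor}.
Write $e(x)=(x_{A_1},\ldots,x_{A_q})^T$, and let $E$ be the nonsingular matrix
whose columns are the vectors $e(x)$ of the selected prefixes.  Consider the
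multivariate Hankel matrix
\begin{equation*}
\Hh=\E\bigl[e(X)e(X)^T\bigr]=\bigl(\E X_{A_s\cup A_{s'}}\bigr)_{s,s'}.
\end{equation*}
Its entrywise estimate $\widehat\Hh$ is symmetric and satisfies
$\norm{\widehat\Hh-\Hh}_2\le\tau$.  The part $\Hh^\circ$ contributed by
$\pi^\circ$ has rank at most $k$, and
$\norm{\Hh-\Hh^\circ}_2\le q\tail_k(\pi)\le\tau$.  Thus
\begin{equation}
\Hh+\tau I\preceq\widehat\Hh+2\tau I\preceq\Hh^\circ+4\tau I.
\label{eq:sandwich}
\end{equation}
We delete the selected prefix with the largest score
$e(x)^T(\widehat\Hh+2\tau I)^{-1}e(x)$.

If a prefix $x$ has probability at least $t$, then $\Hh\succeq t\,e(x)e(x)^T$.
By the left inequality in \eqref{eq:sandwich}, its score is less than $1/t$.  On
the other hand, $E$ has entries in $\{0,1\}$, so its singular values satisfy
\begin{equation*}
1\le|\det E|\le q^k\,\sigma_{k+1}(E)^{3k}.
\end{equation*}
In particular $\sigma_{k+1}(E)\ge1/q$.  Let $\Pi$ be the orthogonal projection
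onto $\ker\Hh^\circ$.  Since $E-\Pi E$ has rank at most $k$, we have
$\norm{\Pi E}_2\ge1/q$, and some column satisfies
$\norm{\Pi e(x)}_2^2\ge q^{-3}$.  By the right inequality in
\eqref{eq:sandwich}, its score is at least $q^{-3}/(4\tau)=1/t$.  The deleted
prefix therefore has probability less than $t$.

To keep the cost linear in $n$, store the prefixes as a tree and maintain an
inclusion-minimal set $I$ of coordinates on which they are distinct.  Each
coordinate of such a set strictly refines the partition induced by the earlier
ones, so $|I|<K_j$.  Lemma~\ref{lem:minor} is applied on $I$ together with the
new coordinate.  Each of the $n$ rounds makes at most $K_j$ deletions.
\end{proof}

For $k\ge32$ we take $j=\lfloor\ell/6\rfloor\ge1$.  Then
$q<2^{\ell+2}\le2^{13j}$, so $m\le2^{13}j$ and $K_j=k^{O(1)}$.

\subsection{Locators and factorized probes}

We want to localize a sample near a listed string and still estimate its bits
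without bias.  The following construction does both for an arbitrary channel.

\begin{lemma}[Locator with a conditionally unbiased bit]
\label{lem:locator}
From $Y\sim W_b$ one can generate, in $O(1)$ operations and without knowing $b$,
a pair $(U,\xi)$ such that $U$ has density $1+(2b-1)\psi/2$ with respect to $Q$
and
\begin{equation*}
\E[\xi\mid U]=b,
\qquad
\operatorname{Var}(\xi\mid U)\le5/\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Toss a fair coin.  On heads, set $U=Y$ and $\xi=0$.  On tails, draw $U\sim Q$
independently and set $\xi=(2+\psi(U))\lambda(Y)$.  Then $U$ has the stated
density.  Given $U$, tails has probability $1/(2+(2b-1)\psi(U))$, and on tails
$Y$ is independent of $U$.  By \eqref{eq:unbiased},
\begin{equation*}
\E[\xi\mid U]=\frac{(2+\psi(U))\,b}{2+(2b-1)\psi(U)}=b,
\qquad
\E[\xi^2\mid U]\le\frac{(2+\psi(U))^2}{2+(2b-1)\psi(U)}
\Bigl(b+\frac1{2\eta}\Bigr)\le\frac9{2\eta}.\qedhere
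\end{equation*}
\end{proof}

Apply the lemma independently to all coordinates of a sample, and now write
$U=(U_1,\ldots,U_n)$.  Let $\dec(U)$ be the string in $S$ of maximum likelihood
for $U$, with a fixed rule for ties.  For every $z\in\{0,1\}^n$, define
$w_u(z)=\Pp(\dec(U)=u\mid X=z)$.  If $x\in S$, the event $\dec(U)=u$ requires the
likelihood of $u$ to be at least that of $x$.  Markov's inequality for the square
root of the likelihood ratio gives
\begin{equation}
w_u(x)\le\Bigl(\int\sqrt{1-\psi^2/4}\,dQ\Bigr)^{|x^u|}\le(1-a)^{|x^u|},
\qquad u,x\in S.
\label{eq:decay}
\end{equation}

Put $\xi_i^u=\xi_i$ if $u_i=0$, and $\xi_i^u=1-\xi_i$ otherwise.  Given $X$ and
$U$, these variables are independent, with means $\one\{i\in X^u\}$ and variances
at most $5/\eta$.  For $u,x,x',x''\in S$, define the \emph{probe}
\begin{equation}
\Phi_{u,x,x',x''}=\one\{\dec(U)=u\}
\prod_{i\in x^u\cap x'^u\cap x''^u}(1+r\xi_i^u).
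\label{eq:probe}
\end{equation}
There are at most $K^4$ probes, and all of them are evaluated on one sample in
$O(K^4n)$ operations.

\subsection{Cubic tests}

Fix localizing weights $\omega$, a center $u\in S$, and $f\in\R^S$ with
$\norm f_1\le1$.  With $g=f\omega_u$, define
\begin{equation*}
T_{u,f}=\sum_{x,x',x''\in S}g(x)g(x')g(x'')\,\Phi_{u,x,x',x''}
=\one\{\dec(U)=u\}\sum_Ar^{|A|}M_A^3\prod_{i\in A}\xi_i^u.
\end{equation*}
Then $\E[T_{u,f}\mid X=z]=w_u(z)\varphi(z)$, where
$\varphi(z)=\sum_{A\subset z^u}r^{|A|}M_A^3$.  Let $\rho_{u,f}\in\R^S$ have
entries $\omega_u(x)\varphi(x)$.  This vector is computed as in
\eqref{eq:factorized}, and it satisfies
\begin{equation}
\langle\rho_{u,f},f\rangle=Z_u(f).
\label{eq:signal}
\end{equation}

\begin{proposition}[Bounds on and off the list]
\label{prop:test}
Let $Z=Z_u(f)$.  For every $x\in S$ and every $z\in\{0,1\}^n$,
\begin{equation*}
|\varphi(z)|\le Z^{2/3},
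\qquad
\E[T_{u,f}^2\mid X=z]\le Z^{2/3},
\qquad
\E[T_{u,f}^2\mid X=x]\le Z.
\end{equation*}
\end{proposition}

\begin{proof}
Write $\varphi_A=r^{|A|}M_A^3$.  H\"older's inequality and \eqref{eq:damping}
give
\begin{equation}
\sum_A2^{|A|}|\varphi_A|
\le\Bigl(\sum_Ar^{|A|}M_A^4\Bigr)^{2/3}
\Bigl(\sum_A(8r)^{|A|}|M_A|\Bigr)^{1/3}\le Z^{2/3}.
\label{eq:holder}
\end{equation}
This proves the first bound.

Given $X=z$ and $U$, each $\xi_i^u$ has mean $0$ or $1$ and second moment at most
$6/\eta$.  Hence
\begin{equation*}
\E[T_{u,f}^2\mid X=z]\le
\sum_A|\varphi_A|\sum_{A'}|\varphi_{A'}|(6/\eta)^{|A\cap A'|}.
\end{equation*}
Since $|M_{A'}|^3\le\sum_{y\in S:A'\subset y^u}|g(y)|$, the inner sum is at most
\begin{equation*}
\sum_{y\in S}|g(y)|(1+r)^{|y^u|}(1+6r/\eta)^{|A|}\le2^{|A|}.
\end{equation*}
The second bound now follows from \eqref{eq:holder}.

For the third bound, condition on $X=x$ and $U$, and expand
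$\sum_A\varphi_A\prod_{i\in A}\xi_i^u$ in products of the centered variables.
These products are orthogonal.  By the Cauchy--Schwarz inequality with weights
$a^{|A\setminus A'|}$, the conditional second moment is at most
\begin{align*}
\sum_{A'}(5/\eta)^{|A'|}
\Bigl(\sum_{\substack{A\supset A'\\A\setminus A'\subset x^u}}\varphi_A\Bigr)^2
&\le(1+a)^{|x^u|}\sum_{A'}(5/\eta)^{|A'|}
\sum_{A\supset A'}a^{-|A\setminus A'|}\varphi_A^2\\
&=(1+a)^{|x^u|}\sum_A(13r^2/\eta)^{|A|}M_A^6
\le(1+a)^{|x^u|}Z.
\end{align*}
The indicator in $T_{u,f}$ depends only on $U$.  Multiplying by its probability
and using \eqref{eq:decay} completes the proof.
\end{proof}

The signal \eqref{eq:signal} is $Z$, and the standard deviation on listed strings
is at most $Z^{1/2}$.  About $1/Z$ samples therefore detect the signal.
Unlisted strings matter only if their mass exceeds $Z^{1/3}$.  For
$Z\approx\eta^\ell$, listing down to that mass costs $\eta^{-2\ell/3-2j}$
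samples by Theorem~\ref{thm:list}.  This is at most $\eta^{-\ell}$ when
$j\le\ell/6$.

\subsection{Nonnegative fit and the complete algorithm}

Assume for now that $k\ge32$.  Set
\begin{equation}
j=\lfloor\ell/6\rfloor,\quad
K=K_j,\quad
\zeta=\frac{\kappa}{(12K^2)^4},\quad
\theta=\frac{\eps\,\zeta^{1/3}}{16},\quad
B=\Bigl\lceil\frac{576K^4}{\eps^2\zeta}\Bigr\rceil.
\label{eq:parameters}
\end{equation}
Thus $\zeta=k^{-O(1)}\eta^\ell$.  The right test depends on the unknown error
vector.  The next lemma finds $|S|$ linear constraints that serve for all error
vectors at once.

\begin{lemma}[Halving the error]
\label{lem:halving}
Let $\pi^*\in[0,1]^S$ have at most $k$ nonzero entries.  Suppose that, whenever
$\norm f_1\le1$ and $Z_u(f)\ge\zeta$, we can obtain a number $\widehat T_{u,f}$
with
\begin{equation}
\bigl|\widehat T_{u,f}-\langle\rho_{u,f},\pi^*\rangle\bigr|\le\eps Z_u(f)/4.
\label{eq:oracle}
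\end{equation}
Given $\Delta\in[\eps/4,1]$ and $\nu$ with $\norm{\pi^*-\nu}_1\le\Delta$, one can
find $\nu'\ge0$ with $\norm{\pi^*-\nu'}_1\le\Delta/2$.  The number of operations,
and of evaluations of $Z_u$, $\rho$, and $\widehat T$, is polynomial in $K$ and
$\log(1/(\eps\zeta))$.
\end{lemma}

\begin{proof}
We maintain a nonsingular $|S|\times|S|$ matrix $G$ and a vector $v$ with
$\norm{G\pi^*-v}_\infty\le\Delta$.  Initially $G$ is the identity and $v=\nu$.
Let $f_i$ be the $i$th column of $G^{-1}$.  Repeat the following exchanges for as
long as one of them applies.
\begin{enumerate}[label=(\alph*)]
\item If $|f_i(x)|>2$ for some $i$ and $x$, replace row $i$ by the unit vector at
$x$, and replace $v_i$ by $\nu(x)$.
\item Otherwise each $f=f_i/(2K)$ has $\norm f_1\le1$.  If $Z=Z_u(f)\ge\zeta$ for
some $i$ and $u$, replace row $i$ by $\rho_{u,f}/(KZ)$, and replace $v_i$ by
$\widehat T_{u,f}/(KZ)$.
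\end{enumerate}
Both exchanges preserve the invariant, the second by \eqref{eq:oracle}.  An
exchange multiplies $\det G$ by the inner product of the new row with $f_i$.  This
has modulus at least $2$, by \eqref{eq:signal} in case (b).  By
Proposition~\ref{prop:test}, every row has $\ell_1$ norm at most $\zeta^{-1/3}$.
Hadamard's inequality therefore limits the number of exchanges to
$(K/3)\log_2(1/\zeta)$.  At termination, $Z_u(f_i)^{1/4}\le2K\zeta^{1/4}$ for all
$i$ and $u$.

Now find $\nu'\in[0,2]^S$ with $\norm{G\nu'-v}_\infty\le2\Delta$.  The feasible
set contains the cube $\pi^*+[0,\Delta\zeta^{1/3}]^S$, so the ellipsoid method
finds such a point within the stated cost.  Let $h=\pi^*-\nu'$.  Then
$h=\sum_i(Gh)_if_i$ and $\norm{Gh}_\infty\le3\Delta$.  Because $\nu'\ge0$, the
vector $h$ has at most $k$ positive entries.  Theorem~\ref{thm:stability} and the
triangle inequality give
\begin{equation*}
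\kappa^{1/4}\norm h_1\le\max_uZ_u(h)^{1/4}\le6K^2\Delta\zeta^{1/4}
=\kappa^{1/4}\Delta/2.\qedhere
\end{equation*}
\end{proof}

The full procedure, with failure probability $\beta$, is as follows.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=1.8cm]
\item Compute a list $S$ by Theorem~\ref{thm:list}, with $t=\theta/(2k)$ and
failure probability $\beta/3$.

\item For each $x\in S$, simulate $O(\theta^{-2}\log(K/\beta))$ locators with
$X=x$ and decode them.  Let $\omega_u(x)$ be the smaller of the observed
frequency of $u$ and $(1-a)^{|x^u|}$.  Tabulate the powers of $1+r$ that occur in
\eqref{eq:factorized}.

\item Draw $O(\log(1/\beta))$ fresh batches of $B$ samples, and record the batch
means of all probes \eqref{eq:probe}.  From now on, $\widehat T_{u,f}$ is the
median of the corresponding batch means of $T_{u,f}$.

\item Start from $\nu=0$ and $\Delta=1$.  Apply Lemma~\ref{lem:halving} and halve
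$\Delta$ until $\Delta\le\eps/4$.

\item Output the $k$ largest entries of $\nu$.
\end{enumerate}

\begin{theorem}[Recovery at the optimal exponent]
\label{thm:main}
There is an absolute constant $C$ such that the following holds for every
binary-input channel of strength $\eta$.  Let $k\ge2$,
$\ell=\lfloor\log_2k\rfloor+1$, and $\eps,\beta\in(0,1/2]$.  Suppose that $\pi$ is
supported on at most $k$ strings or, more generally, that
$\tail_k(\pi)\le k^{-C}\eps\,\eta^{\ell/3}$.  There is an algorithm that uses at
most
\begin{equation*}
N=k^C\eta^{-\ell}\eps^{-2}\log(n/\beta)
\end{equation*}
samples and $k^CnN$ operations, and outputs a nonnegative $k$-sparse vector
$\widehat\pi$ with $\norm{\widehat\pi-\pi}_1\le\eps$ with probability at least
$1-\beta$.
\end{theorem}

\begin{proof}
First let $k\ge32$.  For large $C$, the tail hypothesis implies that of
Theorem~\ref{thm:list}.  Let $\pi^*$ be the restriction of $\pi^\circ$ to $S$.
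When Step~1 succeeds, $\pi-\pi^*$ is nonnegative and has mass at most
$kt+\tail_k(\pi)\le\theta$.

By Hoeffding's inequality and \eqref{eq:decay}, with probability at least
$1-\beta/3$ Step~2 gives $|\omega_u(x)-w_u(x)|\le\theta$ for all $u,x\in S$.
Since $\sum_uw_u(x)=1$ and $K\theta\le1/2$, the $\omega_u(x)$ are then localizing
weights.

Consider any $u$ and $f$ with $\norm f_1\le1$ and $Z=Z_u(f)\ge\zeta$.
Proposition~\ref{prop:test} gives
\begin{equation*}
\bigl|\E T_{u,f}-\langle\rho_{u,f},\pi^*\rangle\bigr|\le2\theta Z^{2/3},
\qquad
\E T_{u,f}^2\le Z+\theta Z^{2/3}\le2Z.
\end{equation*}
Every test is a linear combination of the same at most $K^4$ probes.  By
Lemma~\ref{lem:mom}, with probability at least $1-\beta/3$ the following holds for
all such $u$ and $f$ simultaneously:
\begin{equation*}
\bigl|\widehat T_{u,f}-\langle\rho_{u,f},\pi^*\rangle\bigr|
\le2\theta Z^{2/3}+3K^2\sqrt{Z/B}
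\le\Bigl(\frac{2\theta}{\zeta^{1/3}}+\frac{3K^2}{\sqrt{\zeta B}}\Bigr)Z
\le\frac{\eps Z}4.
\end{equation*}
This is \eqref{eq:oracle}, so Step~4 ends with $\norm{\pi^*-\nu}_1\le\eps/4$.
Since $\pi^*$ is $k$-sparse, Step~5 at most doubles this error.  Thus
$\norm{\widehat\pi-\pi}_1\le\eps/2+\theta\le\eps$.

Step~1 uses $k^{O(1)}\eta^{-2j-2\ell/3}\eps^{-2}\log(n/\beta)$ samples, and
$2j\le\ell/3$.  Step~3 uses $k^{O(1)}\eta^{-\ell}\eps^{-2}\log(1/\beta)$ samples,
and the number of simulations in Step~2 obeys the same bound.  These steps spend
$k^{O(1)}n$ operations per sample or simulation.  Step~4 reads only the stored
tables and batch means.  It takes
$\operatorname{poly}(K,\log(1/(\eps\zeta)))\log(1/\beta)\le k^{O(1)}N$
operations.

It remains to treat $2\le k<32$, where a simpler fit suffices.  Use
Theorem~\ref{thm:list} with $j=1$ and $t=c\eps$, for a small absolute constant
$c$.  This respects the budget because $\ell\ge2$.  Now $K=K_1$ is bounded, and
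the list is separated by a set $I$ of fewer than $K$ coordinates.  Let $h\in\R^S$
have at most $k$ positive entries and $\norm h_1=1$, and regard it as a function
on $\{0,1\}^I$.  Theorem~\ref{thm:marginal} gives
\begin{equation*}
(2^\ell K)^{-C_0}\delta^\ell
\le\max_{R\subset I,\,|R|\le\ell}\norm{h_R}_1^8+(K\delta)^{\ell+1}.
\end{equation*}
Fix a sufficiently small constant $\delta$.  Inclusion--exclusion then yields a
set $A\subset I$ with $|A|\le\ell$ and $|\sum_xh(x)x_A|\ge c'$, where $c'>0$ is
absolute.  Estimate all $\E X_A$ with $A\subset I$ and $|A|\le\ell$ to within
$c\eps$.  By \eqref{eq:unbiased} this takes
$O(\eta^{-\ell}\eps^{-2}\log(1/\beta))$ samples.  The moments of $\pi^*$ match the
estimates to within $(k+2)c\eps$.  Find $\nu\ge0$ on $S$ that matches them to
within twice this tolerance.  Then $\norm{\pi^*-\nu}_1\le3(k+2)c\eps/c'$, and
Step~5 finishes as before if $c$ is small enough.
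\end{proof}

\section{Optimality, special channels, and scope}
\label{sec:optimal}

Both stages can be compared with lower bounds that hold regardless of
computation.  The instances are the usual parity and linear-code constructions.
After giving them, we specialize the result to common channels and state what it
leaves open.

\subsection{Lower bounds for estimation and listing}

\begin{proposition}[Necessity of the exponent]
\label{prop:lower}
Let $n\ge\ell$ and $0<\eps\le1/2$.  Suppose that an estimator has $\ell_1$ error
at most $\eps$ with probability at least $2/3$ for every $k$-sparse population.
Then its sample size satisfies
\begin{equation*}
N\ge\max\Bigl\{\frac{\eta^{-\ell}}{18},\
\frac{\eta^{-(\ell-1)}}{72\,\eps^2}\Bigr\}.
\end{equation*}
\end{proposition}

\begin{proof}
On the first $d$ coordinates let
$\pi_\pm(x)=2^{-d}(1\pm s\prod_{i\le d}(2x_i-1))$, and set the other coordinates
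to zero.  Then $\norm{\pi_+-\pi_-}_1=2s$.  The first $d$ outputs have densities
$1\pm s\prod_i\psi(y_i)$ with respect to $Q^d$, so their Hellinger affinity is at
least $1-s^2\eta^d$.  The total variation distance for $N$ samples is therefore
at most $(2Ns^2\eta^d)^{1/2}$.  If $s>\eps$, the estimator distinguishes the two
populations, and this distance must be at least $1/3$.  Take $(d,s)=(\ell,1)$ and
$(d,s)=(\ell-1,2\eps)$.  In both cases the supports have at most
$2^{\ell-1}\le k$ strings.
\end{proof}

\begin{proposition}[List length against noise]
\label{prop:list-lower}
Let $n\ge m\ge2$ and $\sum_{i\le d}\binom mi\le k/2$.  Suppose that an algorithm
outputs at most $2^{m-2}$ strings, and that for every $k$-sparse population they
include all strings of mass at least $1/k$ with probability at least $2/3$.  Then
it uses at least $2^{-m}\eta^{-(d+1)}/10$ samples.
\end{proposition}

\begin{proof}
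Since $k/2<2^{\ell-1}$, a union bound shows that some binary
$(\ell-1)\times m$ matrix has no nonzero kernel vector of weight at most $d$.
Let $\mathcal C$ be its row space over $\mathbb F_2$, so $|\mathcal C|\le k$.
Choose $z\in\{0,1\}^m$ uniformly, and let $\pi$ be uniform on $z+\mathcal C$,
padded with zeros.  The first $m$ outputs have density
$\sum_{A\in\mathcal C^\perp}\pm\prod_{i\in A}\psi(y_i)$ with respect to $Q^m$.
Their $\chi^2$ divergence from $Q^m$ is thus at most $2^m\eta^{d+1}$.  With fewer
samples than stated, the data are within total variation
$\frac12(e^{1/10}-1)^{1/2}<1/6$ of a law that does not depend on $z$.  The list
then contains $z$ with probability at most $1/4+1/6<2/3$.
\end{proof}

Fix $\alpha>1$, let $k\to\infty$, and consider lists of length
$k^{\alpha+o(1)}$.  Write $H_2$ for binary entropy on $[0,1/2]$.  The least
admissible $j$ in Theorem~\ref{thm:list} and the largest admissible $d$ in
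Proposition~\ref{prop:list-lower} are both
\begin{equation*}
(1+o(1))\,\alpha H_2^{-1}(1/\alpha)\log_2k.
\end{equation*}
The upper exponent $2j$ and the lower exponent $d+1$ thus agree within a factor
$2+o(1)$.  For large $\alpha$ both have order $\log k/\log\alpha$, so listing a
population is strictly cheaper than estimating it.

\subsection{Flips, erasures, and Gaussian noise}

For bit flips with correlation $\mu$, we have $\eta=\mu^2$.  At constant
confidence, Theorem~\ref{thm:main} gives running time
\begin{equation*}
k^{O(1)}\mu^{-2\lfloor\log_2k\rfloor-2}\,\eps^{-2}\,n\log(2n),
\end{equation*}
in place of $(k/\eps)^{\widetilde O(\mu^{-4})}\operatorname{poly}(n)$ \cite{DST}.
For erasures, $\eta=p$, and the noise factor is $p^{-\ell}$.  The algorithms of
\cite{DOS,MS}, run at pointwise accuracy of order $\eps/k$, instead have an
exponent of $k/\eps$ that grows at least like $1/p$.  Flips and erasures together
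have $\eta=p\mu^2$.  A mixture of $k$ Gaussians with covariance $\sigma^2I$ and
means in $\{-1,1\}^n$ corresponds to $\psi(y)=\tanh(y/\sigma^2)$.  For
$\sigma\ge1$ this gives $\eta=\Theta(\sigma^{-2})$, and the noise factor is
$\sigma^{2\ell}$.  In each case Proposition~\ref{prop:lower} shows that no
algorithm has a smaller noise exponent.

\subsection{Limitations and open questions}

The absolute constant $C$ produced by the proof is large, and we make no claim of
practical efficiency.  The best power of $k$ at a fixed noise level is not
determined here.  The exponents of $\eta$ and of $\eps$ are each optimal, but
when both parameters are small, Proposition~\ref{prop:lower} matches their
product only up to one factor of $\eta$.  The algorithm also needs a known
channel that acts independently on the coordinates.  Finally, the factor of two
for listing has the same form as the gap between the Gilbert--Varshamov and Rao
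bounds for orthogonal arrays, and we do not close it.

\section{Conclusion}
\label{sec:conclusion}

For every binary-input channel, the running time and the sample size of sparse
population recovery have the same noise exponent, $\lfloor\log_2k\rfloor+1$.
Hankel pruning reduces the search to polynomially many strings using moments of
low degree.  Nonnegativity then takes the place of the sparsity constraint
without loss in the exponent, and cubic tests make the fit insensitive to the
strings that pruning may have missed.  Determining the remaining power of $k$,
and treating larger alphabets and channels with memory, are the natural next
problems.

\appendix

\section{A simultaneous median-of-means estimate}
\label{app:mom}

The algorithm chooses its tests after seeing the data, so it needs an estimate
that holds in all directions at once.  The argument is standard; see \cite{LM}.

\begin{lemma}
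\label{lem:mom}
Let $\Phi$ be a square-integrable random vector in $\R^d$.  Take an odd number,
at least $8\log(1/\beta)$, of independent batches of $B$ copies of $\Phi$.  With
probability at least $1-\beta$, for every $c\in\R^d$ the median of the batch means
of $\langle c,\Phi\rangle$ differs from $\E\langle c,\Phi\rangle$ by at most
$2(d\,\E\langle c,\Phi\rangle^2/B)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance of $\Phi$, and let $e$ be the error of one batch
mean.  Almost surely $e$ lies in the range of $\Sigma$, and
$\E[e^T\Sigma^+e]\le d/B$.  With probability at least $3/4$ we have
$e^T\Sigma^+e\le4d/B$.  In that case
$|\langle c,e\rangle|\le2(d\,c^T\Sigma c/B)^{1/2}$ for all $c$.  By Hoeffding's
inequality, more than half of the batches have this property with probability at
least $1-\beta$.
\end{proof}

\end{document}
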